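# State Aggregation Learning without Anchor States under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft state aggregation describes a Markov chain on $p$ states through $r$ latent meta-states. Duan, Ke and Wang showed how to learn it when every meta-state has an anchor state. We give an algorithm that needs no anchor states, not even approximate ones, and whose running time is polynomial in both $p$ and $r$.

We assume that the chain has rank $r$ and a stationary distribution within constant factors of uniform. The membership vectors of the states are drawn independently from an unknown law. Before normalization, this law has balanced means and satisfies a Poincaré inequality, and it fills the orthant in a quantitative sense. Its coordinates may be dependent, and it needs no symmetry, sparsity or parametric form.

Suppose that $p\ge r^{C_0}$ and that we observe $n\ge r^{C_0}\sigma^{-4}p\log p$ independent stationary transitions, where $\sigma$ is the $r$-th singular value of the transition matrix. We recover every disaggregation distribution with total variation error $O(r\sigma^{-2}\sqrt{p\log p/n})$, plus a boundary term that is zero or decays polynomially in $p$. The exponent $C_0$ depends only on the constants in the assumptions, and it is not explicit. The main tool is a convex body built from cumulants, which lets us list the nearby supporting hyperplanes of a Poincaré distribution.

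## 1 Introduction

State aggregation reduces a large dynamical system to a small one. In its soft form [22], the current state selects a meta-state at random, and the meta-state selects the next state. The transition matrix then has a nonnegative factorization $P=UV^\top$ of inner dimension $r$. For a black-box system, one would like to estimate both factors from observed transitions.

Duan, Ke and Wang [8] gave a method with statistical guarantees for this task. After a spectral embedding, the states form a point cloud in a simplex whose vertices are the meta-states. They assume that each meta-state has an *anchor state*, which no other meta-state can reach. Each vertex is then a data point and can be found by vertex hunting.

The anchor assumption becomes severe as $r$ grows. If polynomially many points are drawn uniformly from the simplex, all their barycentric coordinates are $O(\log r/r)$ with high probability. The points still locate the simplex accurately, because they come close to its facets. The difficulty is computational: the $r$ true facets must be found among the many facets of the convex hull of the data. Moment methods do this for the uniform law by exploiting an exact formula for its third moments. No such formula is available for an unknown law with dependent coordinates.

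In this paper, we show that a qualitative form of weak dependence is enough. If the law of the points satisfies a Poincaré inequality and fills the simplex, in the sense of Assumptions 2 and 3, then polynomially many slightly noisy points determine the simplex in polynomial time. For chains of rank $r$ with a balanced stationary distribution, this gives an anchor-free estimator of $U$ and $V$. Its sampling error has the same $\sqrt{p/n}$ scaling, up to logarithms, as in the anchored model.

The proof rests on one observation: a nonnegative random variable cannot have an independent Gaussian summand. We use it to show that each facet normal is close to a convex body built from a bounded number of cumulant tensors. The Poincaré inequality makes the Gaussian width of this body $O(\sqrt{\log r})$, so a randomized search covers its relevant part in polynomial time. The search produces a point near every vertex of the *dual* simplex. These points play the role of the missing anchors.

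## 2 Related Literature

Spectral methods estimate a low-rank transition matrix and its singular subspaces [25], but they do not identify nonnegative factors. Methods that do so under an anchor condition include [2, 8, 14], and [10] analyzes the method of [14] with a growing number of topics. Relaxations of the anchor condition ask for latent points near the vertices [6], or for suitably filled faces of the simplex [12].

A second line of work uses the *sufficiently scattered* condition, under which the true simplex is the smallest one containing the data. Barbarino, Gillis and Saha [5] proved that this estimator is robust to noise under an expanded form of the condition, but computing it is a nonconvex problem. Lin et al. [17] obtain a convex program after enumerating the facets of the convex hull, which can take time exponential in $r$. Our Assumption 3 is a distributional scatter condition. What we add is that, together with a Poincaré inequality, it permits polynomial-time recovery. Some assumption is needed: under the exponential time hypothesis, general nonnegative factorization has no $p^{o(r)}$ algorithm [2].

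The closest earlier work learns a simplex from moments. Anderson, Goyal and Rademacher [1] treat uniform samples, answering a question of Frieze, Jerrum and Kannan [11], and reduce that problem to independent component analysis. Sum-of-squares methods allow certain dependent sparse coefficients [4, 19]. These methods need a moment tensor that is close to a sum of rank-one terms in the unknown directions. We assume no such decomposition.

We borrow several tools. Bounds on moment tensors and Appell polynomials under a Poincaré inequality were used for clustering in [15, 18]. Random contractions analyzed at the scale $\sqrt{\log r}$ appear in [19], and third-moment tensors are used to compare log-concave and Gaussian vectors in [9]. Our search uses the Gaussian shift argument from the dual Sudakov inequality [16]. The vertex hunting rule is that of [2], and the final least-squares step is that of [8]. To our knowledge, Proposition 2(b) and its use for recovering a simplex are new.

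## 3 The State Aggregation Model

Products $\odot$, quotients, exponentials and logarithms of vectors are taken coordinatewise. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. We take $r\ge2$ as known and write $q=r-1$.

**Assumption 1 (Soft State Aggregation).** The transition matrix has rank $r$ and equals $UV^\top$, where $U,V\in\mathbb R_+^{p\times r}$, $U\mathbf 1=\mathbf 1$ and $V^\top\mathbf 1=\mathbf 1$. It has a stationary distribution $\pi$ with $\pi_{\max}/\pi_{\min}\le\gamma$.

The rows $u_i$ of $U$ are the aggregation distributions, and the columns $V_k$ of $V$ are the disaggregation distributions. Let $\mu=U^\top\pi$. The *membership vector* of state $j$ is
$$w_j(k)=\mu_kV_k(j)/\pi_j ,\qquad k\in[r].$$
This is the posterior probability that a visit to $j$ came through meta-state $k$. State $j$ is an anchor exactly when $w_j$ is a coordinate vector $e_k$.

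We suppose that $w_1,\dots,w_p$ are independent copies of $w=\zeta/\|\zeta\|_1$, where $\zeta$ is a random vector in $\mathbb R_+^r$ with mean $\bar\zeta$. If $\zeta=0$, set $w=\mathbf 1/r$. The chain may be any chain with these memberships, chosen after they are drawn. Thus $\pi$ and $U$ are free, subject to Assumption 1 and $U^\top\pi=\sum_j\pi_jw_j$.

A random vector $Y$ has *Poincaré constant at most $L$* if
$$\operatorname{Var}f(Y)\le L\,\mathbb E\|\nabla f(Y)\|^2$$
for every $C^1$ function $f$ with bounded gradient.

**Assumption 2 (Weak Dependence).** The vector $\zeta$ has Poincaré constant at most $L$, and $1/L\le\bar\zeta_k\le L$ for every $k$.

**Assumption 3 (Spread).** There are $b\ge0$ and a positive function $\beta$ with the following property. Take $\|h\|\le R$ and $\delta\in(0,1]$, and obtain $z$ by multiplying any one coordinate of $\bar\zeta\odot e^h$ by $\delta$. Then, for every $\theta\in\mathbb R^r$,
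$$\langle\theta,z\rangle<0\quad\Longrightarrow\quad\mathbb P(\langle\theta,\zeta\rangle<0)\ge\beta(R)\,\delta^b .$$

Assumption 3 quantifies the statement that no smaller closed convex cone than the orthant carries $\zeta$. The exponent $b$ controls how fast the mass may vanish near a facet. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\gamma,L,b,\beta$. These assumptions relate to earlier models as follows.

1. **Relation to Anchor States.** Assumption 2 gives $\mathbb P(\max_k w(k)>s/r)\le Cre^{-cs}+Ce^{-c\sqrt r}$. When $r$ is large and $p$ is polynomial in $r$, every membership is therefore $O(\log r/r)$ with high probability. No point in the convex hull of the data is close to a vertex.

2. **Relation to Parametric Models.** The assumptions cover Dirichlet laws, dependent sparse laws and nonparametric families, as the next proposition shows.

**Proposition 1 (Examples).** In each case below, Assumptions 2 and 3 hold with $L$ and $\beta$ depending only on $L_0$.

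- (i) The $\zeta_k$ are independent unit-scale Gamma variables with shapes $\rho_k\in[1/L_0,L_0]$, so that $w$ is Dirichlet. Any $b\ge\max_k\rho_k$ is allowed.
- (ii) $\zeta=\max(g,0)$, where $g$ is Gaussian with $\|\mathbb Eg\|_\infty\le L_0$ and covariance $I/L_0\preceq\Gamma\preceq L_0I$. Here $b=0$.
- (iii) $\zeta$ has density proportional to $e^{-H}$ on $\mathbb R_+^r$, where $H$ is any $C^2$ function with $I/L_0\preceq\nabla^2H\preceq L_0I$, and $\bar\zeta_k\in[1/L_0,L_0]$. Here $b=3$.

The same holds for any law whose density with respect to one of these lies in $[1/L_0,L_0]$. In particular, every density on the simplex within constant factors of uniform is covered, with $b=1$.

## 4 State Aggregation Learning

Regressing features of the previous state on the current state gives points $\hat d_j\in\mathbb R^q$ that are noisy affine images of the $w_j$. Whiten them to obtain $y_1,\dots,y_p$ with empirical mean $0$ and empirical covariance $I$. The facets of the unknown simplex have equations $1+\langle a_k,y\rangle=0$. Our task is to find $a_1,\dots,a_r$.

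Up to noise, these vectors belong to the polytope
$$\mathcal K=\{a\in\mathbb R^q:\ 1+\langle a,y_j\rangle\ge0\ \text{ for all } j\}.$$
Assumption 3 will imply that $\mathcal K$ is within a small constant distance of $\operatorname{conv}\{a_k\}$. That alone does not let us find the $a_k$. The polytope also contains a small ball, which dominates linear optimization in a random direction.

We therefore search a thinner set. Let $\hat\kappa_s$ be the order-$s$ cumulant tensor of the empirical law of the $y_j$. For $v\in\mathbb R^q$, let $\hat\kappa_s(v)$ be its contraction with $v$, arranged as a $q\times q^{s-2}$ matrix. Let $\hat\kappa_s^*$ be the adjoint of this linear map. Define the *cumulant body*
$$\mathcal C=\Big\{v_0+\sum_{s=3}^{\ell}\hat\kappa_s^*(M_s):\ \|v_0\|\le t/\sqrt r,\ \ \|M_s\|_*\le t\Big\}.\tag{1}$$
Projection onto $\mathcal C$ is a semidefinite program. We show in Appendix A that projecting a scaled Gaussian vector onto $\mathcal C$ lands near any given $a_k$ with probability at least $r^{-C}$.

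---

**Algorithm 1: Learning the Soft State Aggregation Model without Anchors.**

**Input:** transitions split into three equal batches, the number $r$, constants $K,\ell,t$, and a scale $\tau$ of order $1/\sqrt{\log r}$. Set $\alpha=1/(180K^4)$.

**Output:** the estimates $\hat V$ and $\hat U$.

1. **Embedding.** From batch 1, compute the matrix $\hat F$ of transition frequencies and the distribution $\hat\pi$ of destinations. Put $\hat\Pi=\operatorname{diag}(\hat\pi)$. Let $\hat H$ contain the top $q$ left singular vectors of
$$\hat A=\hat\Pi^{-1/2}(\hat F-\hat\pi\hat\pi^\top)\hat\Pi^{-1/2},$$
and let $\hat\sigma$ be its $q$-th singular value. Project row $i$ of $\hat\Pi^{-1/2}\hat H$ onto the ball of radius $K\sqrt r/\hat\sigma$, and call the result $\phi(i)$. Let $\hat d_j$ be the average of $\phi(\text{origin})$ over the transitions of batch 2 that end at $j$.

2. **Whitening.** Compute the $y_j$, the polytope $\mathcal K$ and the body $\mathcal C$.

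3. **Candidates.** For each of $p$ independent standard Gaussian vectors $g$, project $\tau g$ onto $\mathcal C$ to accuracy $\alpha/4$. Project the result onto $\mathcal K$.

4. **Vertex hunting.** Call a candidate *exposed* if it is more than $2\alpha$ away from the convex hull of the candidates farther than $8K^2\alpha$ from it. Choose a maximal set $\check a_1,\dots,\check a_r$ of exposed candidates with pairwise distances at least $1/(2K)$.

5. **Refinement.** For each $k$, find the shortest $v_k\in\mathbb R^q$ such that
$$|1+\langle\check a_k,v_k\rangle|\le\tfrac1{20},\qquad 1+\langle\check a_l,v_k\rangle\ge\tfrac{19}{20}\quad(l\ne k).$$
Let $\hat a_k$ minimize $\langle v_k,a\rangle$ over $\mathcal K$. Put $\hat f_k(j)=1+\langle\hat a_k,y_j\rangle$.

6. **Estimation.** Normalize $(\hat\pi_j\hat f_k(j))_{j\in[p]}$ to obtain $\hat V_k$. Let $\hat p_i$ be the empirical distribution of the successors of $i$ in batch 3. Let $\hat u_i$ be the Euclidean projection of $(\hat V^\top\hat V)^{-1}\hat V^\top\hat p_i$ onto the probability simplex.

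---

When $p\ge r^\ell$, the algorithm solves $O(p)$ linear, convex quadratic and semidefinite programs of size $p^{O(1)}$. Its running time is $O(n)+p^{O(1)}$.

## 5 Main Statistical Results

Define the boundary term
$$\delta_p=\begin{cases}(r\log p/p)^{1/b},&b>0,\\0,&b=0.\end{cases}$$
The tuning constants in the theorems below depend only on $\gamma,L,b,\beta$. All conclusions hold after one relabeling of the meta-states.

We begin with the disaggregation distributions.

**Theorem 1 (Statistical error bound for $V$).** Suppose Assumptions 1–3 hold and $\sigma_r(P)\ge\sigma>0$. Let $n$ transitions be drawn independently, with origins distributed as $\pi$. There is a constant $C_0$ such that, if
$$p\ge r^{C_0}\qquad\text{and}\qquad n\ge r^{C_0}\sigma^{-4}p\log p,$$
then with probability at least $1-1/p$ Algorithm 1 satisfies
$$\max_k\|\hat V_k-V_k\|_1\le C\left(\frac r{\sigma^2}\sqrt{\frac{p\log p}{n}}+\delta_p\right).$$

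A similar bound holds for the aggregation distributions.

**Theorem 2 (Statistical error bound for $U$).** Under the conditions of Theorem 1, with probability at least $1-1/p$,
$$\max_i\|\hat u_i-u_i\|_1\le C\sqrt r\left(\frac r{\sigma^2}\sqrt{\frac{p\log p}{n}}+\delta_p\right).$$

Both follow from a geometric theorem that does not involve a Markov chain.

**Theorem 3 (Learning a simplex without anchors).** Suppose Assumptions 2 and 3 hold. Let $B\in\mathbb R^{q\times r}$ be unknown, with affinely independent columns. Suppose we observe $\hat d_j=B\tilde w_j$, where $\mathbf 1^\top\tilde w_j=1$ and $\|\tilde w_j-w_j\|\le\varepsilon$. The perturbations may depend on the whole sample. Let $m=p^{-1}\sum_j\tilde w_j$.

There is a constant $C_0$ such that, if $p\ge r^{C_0}$ and $\varepsilon\le r^{-C_0}$, then with probability at least $1-1/(2p)$ Steps 2–5 return
$$\hat f_k(j)=\langle\hat\theta_k,\tilde w_j/m\rangle,\qquad \mathbf 1^\top\hat\theta_k=1,\qquad \max_k\|\hat\theta_k-e_k\|\le C(r\varepsilon+\delta_p).$$
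In particular, when $b=0$ and $\varepsilon=0$, all facets are recovered exactly.

**Remark (Comparison with existing bounds).** Theorems 1 and 2 complement those of [8] and do not contain them, since that paper allows deterministic memberships with anchors. Theorem 3 extends polynomial-time learning of a simplex from the uniform law [1] to a nonparametric class with dependent coordinates. The algorithm uses the constants in the assumptions and no other information about the law.

**Remark (About the two error terms).** Up to a logarithm, the first term depends on $n$ and $p$ as the error of estimating a single distribution on $p$ points does. We do not claim that its dependence on $r$ and $\sigma$ is optimal. Some term independent of $n$ is unavoidable for Dirichlet memberships. No state then lies on a facet, so the simplex can be shrunk slightly without changing $P$.

**Remark (A single trajectory).** Suppose the chain has mixing time $t_{\rm mix}$. Wait $t_{\rm mix}\lceil\log_2(np)\rceil$ steps before retaining each transition. The $n$ retained transitions are within $1/p$ in total variation of an independent stationary sample. Theorems 1 and 2 therefore hold for one trajectory of length $O(nt_{\rm mix}\log(np))$, with probability at least $1-2/p$.

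**Remark (Limitations).** The cumulant order $\ell$, and hence $C_0$, comes from a compactness argument and may be very large. The result establishes polynomial complexity, and we do not propose Algorithm 1 as a practical procedure.

## 6 Summary

For weakly dependent random memberships that fill the simplex, anchor states are unnecessary for polynomial-time state aggregation learning, provided there are polynomially many states. Cumulants supply points near the vertices of the dual simplex, and vertex hunting and linear programming then recover the model. It remains open to obtain a small explicit exponent, and to treat multimodal membership laws whose Poincaré constant is large.

# Appendices

We use two standard facts about a vector with Poincaré constant at most $L$ [3]. Its image under an $M$-Lipschitz map has Poincaré constant at most $M^2L$. Every $1$-Lipschitz function $f$ of it satisfies $\mathbb P(|f-\mathbb Ef|>s)\le Ce^{-cs/\sqrt L}$, with absolute constants.

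## A Rationale of Algorithm 1

### A.1 The cumulant body

**Proposition 2.** Let $Y$ be a bounded random vector in $\mathbb R^q$ with Poincaré constant at most $L_1$ and cumulant tensors $\kappa_s$. Let $\hat\kappa_1=0$, $\hat\kappa_2=I$, $\hat\kappa_3,\dots,\hat\kappa_\ell$ be symmetric tensors with $\|\hat\kappa_s-\kappa_s\|_F\le\eta$ for all $s\le\ell$. Define $\mathcal C$ by (1), and let $g$ be standard Gaussian.

(a) The Gaussian width satisfies $\mathbb E\max_{v\in\mathcal C}\langle g,v\rangle\le C(L_1,\ell)\,t(1+\eta)\sqrt{\log r}$.

(b) Given $K\ge1$ and $\alpha>0$, there are $\ell,t_0,\eta_0$, depending only on $L_1,K,\alpha$, with the following property. If $t\ge t_0$ and $\eta\le\eta_0$, then every $a$ with $\|a\|\le K$ and $\langle a,Y\rangle\ge-1$ almost surely is within $\alpha/4$ of $\mathcal C$.

(c) Let $\omega$ be an upper bound on the width, and put $\tau=\alpha^2/(32\omega)$. For each $v\in\mathcal C$,
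$$\mathbb P\big(\|\operatorname{Proj}_{\mathcal C}(\tau g)-v\|\le\alpha/4\big)\ge\tfrac14e^{-\|v\|^2/\tau^2}.$$

The proof uses two lemmas.

**Lemma 1.** For $s\ge3$, the tensor $\kappa_s$ has spectral norm at most $C(L_1,s)$, both as a $q\times q^{s-1}$ matrix and as a $q^2\times q^{s-2}$ matrix.

*Proof.* We may center $Y$. Let $\Lambda(u)=\log\mathbb Ee^{\langle u,Y\rangle}$. Define the Appell polynomials $Q_T$, linear in the symmetric tensor $T$, by
$$e^{\langle u,y\rangle-\Lambda(u)}=\sum_{i\ge0}\frac{Q_{u^{\otimes i}}(y)}{i!}.$$
Let $T$ have order $i\ge1$ and slices $T_1,\dots,T_q$. Taking expectations and differentiating in $y$ give $\mathbb EQ_T(Y)=0$ and $\partial_lQ_T=iQ_{T_l}$. The Poincaré inequality and induction yield
$$\mathbb EQ_T(Y)^2\le(i!)^2L_1^i\|T\|_F^2.\tag{2}$$

Comparing coefficients in $\mathbb E[Ye^{\langle u,Y\rangle-\Lambda(u)}]=\nabla\Lambda(u)$ gives
$$\langle\kappa_{i+1},v\otimes T\rangle=\mathbb E[\langle v,Y\rangle Q_T(Y)].$$
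Let $D_i$ be $\kappa_{i+1}$ arranged as a $q\times q^i$ matrix. Cauchy–Schwarz and (2) give $\|D_i\|\le i!\,L_1^{(i+1)/2}$. It suffices to test against symmetric $T$, because cumulant tensors are symmetric.

Similarly, $\mathbb E[YY^\top e^{\langle u,Y\rangle-\Lambda(u)}]=\nabla^2\Lambda+\nabla\Lambda\nabla\Lambda^\top$ gives, for any matrix $M$,
$$\langle\kappa_{i+2},M\otimes T\rangle=\operatorname{Cov}(Y^\top MY,Q_T(Y))-\sum_{l=1}^{i-1}\binom il\langle D_l^\top MD_{i-l},T\rangle .$$
The Poincaré inequality gives $\operatorname{Var}(Y^\top MY)\le4L_1^2\|M\|_F^2$. Every term on the right is therefore at most $C(L_1,i)\|M\|_F\|T\|_F$ in absolute value. ∎

**Lemma 2.** For all $D\ge1$ and $\alpha'>0$ there is an integer $\ell\ge3$ with the following property. Suppose $F,G$ are centered random variables with
$$\mathbb Ee^{(|F|+|G|)/D}\le D,\qquad F\ge-D,\qquad\mathbb EFG\ge\alpha'.$$
Then some joint cumulant of $(F,G)$ that involves $G$ and has order between $3$ and $\ell$ exceeds $1/\ell$ in absolute value.

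*Proof.* Otherwise, choose a counterexample for every $\ell$. By the exponential moment bound, a subsequence converges in law and in all moments. The limit $(F,G)$ satisfies the three displayed conditions, and all its cumulants of order at least $3$ that involve $G$ vanish.

Put $\rho=\mathbb EFG>0$ and $\lambda=\mathbb EG^2>0$. The cumulant generating function is analytic near the origin, so there
$$\log\mathbb Ee^{uF+vG}=\log\mathbb Ee^{uF}+\rho uv+\lambda v^2/2.$$
For $F'=F-(\rho/\lambda)G$, this becomes
$$\log\mathbb Ee^{uF'+vG}=\log\mathbb Ee^{uF}-\rho^2u^2/(2\lambda)+\lambda v^2/2.$$
Hence $G$ is Gaussian and independent of $F'$. Then $F=F'+(\rho/\lambda)G$ is unbounded below, a contradiction. ∎

*Proof of Proposition 2.* The support function of $\mathcal C$ is
$$h_{\mathcal C}(u)=\frac{t\|u\|}{\sqrt r}+t\sum_{s=3}^\ell\|\hat\kappa_s(u)\|.$$

(a) For $d_1\times d_2$ matrices $S_l$, Theorem 4.1.1 of [23] gives
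$$\mathbb E\Big\|\sum_lg_lS_l\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_lS_lS_l^\top\Big\|,\Big\|\sum_lS_l^\top S_l\Big\|\Big\}^{1/2}.$$
Take $S_l=\hat\kappa_s(e_l)$. The two quantities in the maximum are the squared norms of $\hat\kappa_s$ in the two arrangements of Lemma 1. Each is at most $(C(L_1,s)+\eta)^2$. Sum over $s$ and use $\mathbb E\|g\|\le\sqrt r$.

(b) Let $v=\operatorname{Proj}_{\mathcal C}a$. Since $0\in\mathcal C$, we have $\|v\|\le K$. Suppose $\|a-v\|>\alpha/4$, and put $u=(a-v)/\|a-v\|$. The point $v$ maximizes $\langle u,\cdot\rangle$ on $\mathcal C$, so
$$0\le h_{\mathcal C}(u)=\langle u,v\rangle\le K.$$
It follows that $\langle u,a\rangle>\alpha/4$, and that $\|\hat\kappa_s(u)\|\le K/t$ for $3\le s\le\ell$.

Let $F=\langle a,Y-\mathbb EY\rangle$ and $G=\langle u,Y-\mathbb EY\rangle$. If $\eta\le\min\{1,\alpha/(8K)\}$, then $F\ge-1-K$ and $\mathbb EFG\ge\alpha/8$. Exponential concentration gives the remaining hypothesis of Lemma 2, with $D=D(L_1,K)$. Let $\ell$ be the integer from that lemma.

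Each joint cumulant in the lemma is $\kappa_s$ evaluated on $u$ and $s-1$ vectors from $\{a,u\}$. Its absolute value is at most $(K/t+\eta)K^\ell$. For large $t_0$ and small $\eta_0$ this is at most $1/\ell$, which contradicts the lemma.

(c) Let $v'=\operatorname{Proj}_{\mathcal C}(v+\tau g)$. The projection inequality gives $\|v'-v\|^2\le\tau\langle g,v'-v\rangle$, so $\mathbb E\|v'-v\|^2\le\tau\omega$. Let $E$ be the set of points that project to within $\alpha/4$ of $v$. By Markov's inequality, $E$ has probability at least $1/2$ under $N(v,\tau^2I)$.

The density of $N(v,\tau^2I)$ with respect to $N(0,\tau^2I)$ has second moment $e^{\|v\|^2/\tau^2}$. Cauchy–Schwarz now gives the stated probability of $E$ under $N(0,\tau^2I)$. ∎

### A.2 The law of the memberships

**Lemma 3.** Let $\bar w=\mathbb Ew$ and $\bar s=\|\bar\zeta\|_1$.

(a) There is a random point $w'$ of the simplex such that $\mathbb P(w'\ne w)\le Ce^{-c\sqrt r}$ and $rw'$ has Poincaré constant at most $C$.

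(b) We have $c/r\le\bar w_k\le C/r$ for all $k$, and $\|\log(\bar s\bar w/\bar\zeta)\|\le C$.

(c) We have $\operatorname{Var}\langle v,w/\bar w\rangle\le C\|v\|^2$ for all $v$, and $\operatorname{Var}\langle v,w/\bar w\rangle\ge c\|v\|^2$ for $v\perp\mathbf 1$.

*Proof.* Write $S=\|\zeta\|_1$. Then $r/L\le\bar s\le Lr$ and $\operatorname{Var}S\le Lr$.

(a) Consider the convex set $\mathcal G=\{z\ge0:\mathbf 1^\top z\ge\bar s/2,\ \|z\|\le C\sqrt r\}$. Exponential concentration gives $\mathbb P(\zeta\notin\mathcal G)\le Ce^{-c\sqrt r}$. On $\mathcal G$, the map $z\mapsto rz/\mathbf 1^\top z$ has Jacobian
$$\frac r{\mathbf 1^\top z}\Big(I-\frac{z\mathbf 1^\top}{\mathbf 1^\top z}\Big),$$
whose norm is at most $C$. Let $w'$ be the normalization of $\operatorname{Proj}_{\mathcal G}\zeta$. Then $rw'$ is a $C$-Lipschitz image of $\zeta$.

(b) Chebyshev's inequality gives $\mathbb P(S<\bar s/2)\le C/r$. Outside this event, $w\le2\zeta/\bar s$. Hence $\bar w_k\le C/r$ and $\mathbb E\|w\|^2\le C/r$. Cauchy–Schwarz gives $\bar\zeta_k^2\le\bar w_k\,\mathbb E[\zeta_kS]\le Cr\bar w_k$, which is the lower bound.

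Since $\bar sw-\zeta=(\bar s-S)w$,
$$\|\bar s\bar w-\bar\zeta\|^2\le\operatorname{Var}S\cdot\mathbb E\|w\|^2\le C.$$
Both vectors have entries at least $c$, so the bound passes to their logarithms.

(c) By (a), $\operatorname{Var}\langle v,rw\rangle\le C(1+r^2e^{-c\sqrt r})\|v\|^2\le C\|v\|^2$. With (b), this proves the upper bound.

For the lower bound, take a unit vector $v\perp\mathbf 1$. Put $z=\mathbf 1-v/2$ and $\theta=v+\bar w/4$. Then $\|\log z\|\le1$ and $\langle\theta,z\rangle\le-1/2+3/8<0$. By (b), the point $\bar w\odot z$ is a positive multiple of $\bar\zeta\odot e^h$ with $\|h\|\le C$. Apply Assumption 3 to the functional $\theta/\bar w$. It gives
$$\mathbb P\big(\langle v,w/\bar w\rangle<-1/4\big)\ge c.$$
The variable $\langle v,w/\bar w\rangle$ has mean zero, so its variance is at least $c/16$. ∎

### A.3 Proof of Theorem 3

We choose constants in this order: $K$; then $\alpha=1/(180K^4)$ and $R=2K/\alpha$; then $\ell$, $t$ and $\tau$; and finally $C_0$. Put $\varepsilon_0=\sqrt{\log p/p}+\varepsilon$. Since $r\ge2$, increasing $C_0$ makes any quantity of the form $Cr^C\varepsilon_0$ or $Cr^C\delta_p$ as small as we wish.

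**The sample.** With probability at least $1-1/(4p)$, both of the following hold.

- Every empirical mixed moment of the $w_j$ of order at most $\ell$ is within $C\sqrt{\log p/p}$ of its expectation. This follows from Hoeffding's inequality and a union bound.
- Every open homogeneous halfspace of probability at least $Cr\log p/p$ contains some $w_j$. This is the $\varepsilon$-net theorem [13] for a class of VC dimension $r$.

Work on this event. The empirical moments of the $\tilde w_j$ are then within $C\varepsilon_0$ of those of $w$. In particular, $c/r\le m_k\le C/r$ and $\|\log(m/\bar w)\|\le1$. Define
$$\xi_j=w_j/m,\qquad\tilde\xi_j=\tilde w_j/m.$$
These satisfy $\|\tilde\xi_j-\xi_j\|\le\varepsilon_1$ with $\varepsilon_1=Cr\varepsilon$.

Assumption 3, Lemma 3(b) and Farkas' lemma give a number $\delta=C\delta_p\le1$ such that
$$z\in\operatorname{cone}\{\xi_j\}\quad\text{if }\|\log z\|\le R,\ \text{ or if } z_k=\delta\text{ and }\|\log z_{-k}\|\le R\text{ for some }k.\tag{3}$$
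Here $z_{-k}$ omits coordinate $k$. When $b=0$, we obtain $\delta=0$ by a limit, since the cone is closed.

**Coordinates.** The hyperplane $\{z:\langle m,z\rangle=1\}$ is in affine bijection with the whitened space. So there is a matrix $J\in\mathbb R^{q\times r}$ with
$$\tilde\xi_j=\mathbf 1+J^\top y_j,\qquad Jm=0.$$
The matrix $J^\top J$ is the empirical covariance of the $\tilde\xi_j$. It is within $Cr^3\varepsilon_0$ of the covariance of $w/\bar w$. By Lemma 3(c), for a large constant $K\ge1$,
$$\|J\|\le K,\qquad\|Jv\|\ge\|v\|/K\quad(v\perp\mathbf 1).\tag{4}$$
Thus $J$ maps $\mathbf 1^\perp$ onto $\mathbb R^q$, and $\|y\|\le K\|J^\top y\|$ for every $y$. Since $c/r\le m_l\le C/r$, we may also require
$$\big\|(\mathbf 1-e_k)/(1-m_k)-\mathbf 1\big\|\le K\quad\text{for all }k.\tag{5}$$

Every $a\in\mathbb R^q$ equals $J\theta$ for a unique $\theta=\theta(a)$ with $\mathbf 1^\top\theta=1$. The map $a\mapsto\theta(a)$ is affine and $K$-Lipschitz. Moreover, $1+\langle a,y_j\rangle=\langle\theta(a),\tilde\xi_j\rangle$. The true facets correspond to $a_k=Je_k$.

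Since $\tilde\xi_j(k)\ge-\varepsilon_1$, we have $a_k/(1+\varepsilon_1)\in\mathcal K$. If $z=\sum_j\lambda_j\xi_j$ with $\lambda_j\ge0$, then $\sum_j\lambda_j=\langle m,z\rangle$. Consequently,
$$\langle\theta(a),z\rangle\ge-\varepsilon_1\|\theta(a)\|\langle m,z\rangle\qquad\text{for }a\in\mathcal K,\ z\in\operatorname{cone}\{\xi_j\}.\tag{6}$$

**The polytope $\mathcal K$ is close to $\operatorname{conv}\{a_k\}$.** Take $a\in\mathcal K$ and $\theta=\theta(a)$. Suppose $\theta$ is at distance $D>0$ from the probability simplex. Let $u$ be the unit vector pointing from its projection to $\theta$, so that $\langle u,\theta\rangle=\max_lu_l+D$. Put
$$z=(\max_lu_l+1/R)\mathbf 1-u.$$
Its entries lie in $[1/R,3]$. If $\bar z$ is their average, then $\|\log(z/\bar z)\|\le R\|z-\bar z\mathbf 1\|\le R$. By (3) and (6),
$$1/R-D=\langle\theta,z\rangle\ge-3\varepsilon_1(1+D).$$
Since $\varepsilon_1\le1/(10R)$, this gives $D\le2/R$. Therefore $\|\theta\|\le2$, and $a$ is within $2K/R=\alpha$ of $\operatorname{conv}\{a_k\}$.

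**Every $a_k$ is close to a candidate.** Condition on the data. Take an independent copy of the vector $w'$ of Lemma 3, and define $Y$ by $\mathbf 1+J^\top Y=w'/m$. By (4), $Y$ is a $C$-Lipschitz image of $rw'$, so its Poincaré constant is at most a constant $L_1$. Also,
$$\|a_k\|\le K,\qquad\langle a_k,Y\rangle=w'_k/m_k-1\ge-1.$$
Take $\ell,t_0,\eta_0$ from Proposition 2(b).

Cumulants are fixed polynomials in the moments. The empirical cumulants of the $\tilde w_j$ therefore differ entrywise from the cumulants of $w'$ by at most $C(\varepsilon_0+e^{-c\sqrt r})$. The linear part of the map to whitened coordinates has norm at most $Cr$. Hence
$$\|\hat\kappa_s-\kappa_s\|_F\le\eta:=Cr^{3\ell/2}(\varepsilon_0+e^{-c\sqrt r}),\qquad s\le\ell.$$
We have $\eta\le C$ for all $r$, and $\eta\le\eta_0$ once $r$ exceeds a constant $r_0$.

Set $t=\max\{t_0,K\sqrt{r_0}\}$. Then every $a_k$ is within $\alpha/4$ of $\mathcal C$. For $r>r_0$ this is Proposition 2(b). For $r\le r_0$, the ball in (1) already contains $a_k$.

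Proposition 2(a) lets us take $\omega=C\sqrt{\log r}$, which fixes $\tau$. Apply part (c) to $\operatorname{Proj}_{\mathcal C}a_k$, whose norm is at most $K$. Each computed projection onto $\mathcal C$ is within $3\alpha/4$ of $a_k$ with probability at least $r^{-C}$. The chance that some $k$ is missed in all $p$ trials is at most $re^{-pr^{-C}}\le1/(4p)$.

Projection onto $\mathcal K$ increases the distance to $a_k$ by at most $2K\varepsilon_1\le\alpha/4$. Thus each $a_k$ has a candidate within distance $\alpha$, which we call its representative.

**Vertex hunting.** Suppose a candidate is farther than $9K^2\alpha$ from every $a_k$. Then all representatives are farther than $8K^2\alpha$ from it, and their convex hull is within $2\alpha$ of it. So it is not exposed.

Conversely, consider the representative of $a_k$. Its coefficient $\theta_k$ is at least $1-K\alpha$. Any candidate $a$ farther than $8K^2\alpha$ from it is within $\alpha$ of a point $a'\in\operatorname{conv}\{a_l\}$ with $\|a'-a_k\|>6K^2\alpha$. By (4),
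$$\|a'-a_k\|\le\sqrt2K\big(1-\theta_k(a')\big).$$
Hence $\theta_k(a')<1-4K\alpha$ and $\theta_k(a)<1-3K\alpha$. Since $\theta_k$ is affine and $K$-Lipschitz, the representative is exposed.

The $a_k$ are at least $\sqrt2/K$ apart, and $9K^2\alpha=1/(20K^2)$. Step 4 therefore selects exactly one point near each $a_k$. After relabeling,
$$\|\check a_k-a_k\|\le1/(20K^2).\tag{7}$$

**Refinement.** Fix $k$. The solution $v$ of $\mathbf 1+J^\top v=(\mathbf 1-e_k)/(1-m_k)$ has norm at most $K^2$, by (4) and (5). By (7), it satisfies the constraints of Step 5. Thus $\|v_k\|\le K^2$. Using (7) again, the vector $\mathbf 1+J^\top v_k$ has $k$-th entry in $[-1/10,1/10]$, and its other entries are at least $9/10$.

Multiplying $v_k$ by a positive number does not change the linear program. Rescale it so that $z=\mathbf 1+J^\top v_k$ has $z_k=0$. Then
$$z_l\ge8/9\quad(l\ne k),\qquad\|z-\mathbf 1\|\le2K^3,\qquad\langle m,z\rangle=1.$$
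Let $\theta=\theta(\hat a_k)$. Comparison with the feasible point $a_k/(1+\varepsilon_1)$ gives
$$\langle\theta,z\rangle=1+\langle\hat a_k,v_k\rangle\le\varepsilon_1.\tag{8}$$

Let $u$ be a unit vector with $u_k=0$ and $\langle\theta,u\rangle=\|\theta_{-k}\|$. Put $z'=z+\delta e_k-u/2$. Its $k$-th entry is $\delta$ and its other entries exceed $1/3$. Thus $\|\log z'_{-k}\|\le9K^3\le R$, and $\langle m,z'\rangle\le3$. By (3), (6) and $\|\theta\|\le2$,
$$\langle\theta,z\rangle+2\delta-\tfrac12\|\theta_{-k}\|\ge-6\varepsilon_1 .$$
With (8), this bounds both $\|\theta_{-k}\|$ and $|\langle\theta,z\rangle|$ by $C(\delta+\varepsilon_1)$. Finally,
$$1-\theta_k=\langle\theta,z\rangle-\sum_{l\ne k}(z_l-1)\theta_l .$$
Hence $\|\theta-e_k\|\le C(\delta+\varepsilon_1)\le C(\delta_p+r\varepsilon)$. ∎

## B Proof of Theorems 1–2

Condition on the memberships and the chain, and work on the sample event of Section A.3. Then $\mu_k=\sum_j\pi_jw_j(k)$ lies between $c/r$ and $C/r$. Put $\varepsilon_n=\sqrt{p\log p/n}$. We choose the constants in the concentration bounds below so that their total failure probability is at most $1/(2p)$.

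**Population features.** Let $\Pi=\operatorname{diag}(\pi)$ and $M=\operatorname{diag}(\mu)$, and let $W$ have rows $w_j^\top$. Define $\bar U=\Pi^{1/2}UM^{-1/2}$ and $\bar W=\Pi^{1/2}WM^{-1/2}$. Jensen's inequality gives $\|\bar U\|,\|\bar W\|\le1$, and
$$\Pi^{1/2}P\Pi^{-1/2}=\bar U\bar W^\top.$$
Let $\sigma_*$ be the $r$-th singular value of this matrix. Then $c\sigma\le\sigma_*\le1$ and $\sigma_r(\bar U)\ge\sigma_*$.

The vector $\sqrt\pi$ is a left and right singular vector with singular value $1$. So $A=\bar U\bar W^\top-\sqrt\pi\sqrt\pi^\top$ has rank $q$ and smallest nonzero singular value $\sigma_*$. Let $H$ contain its left singular vectors, and let $\psi(i)$ be row $i$ of $\Pi^{-1/2}H$. Since $P_{ij}/\pi_j\le1/\mu_{\min}$,
$$\sigma_*^2\|\psi(i)\|^2\le\sum_jP_{ij}^2/\pi_j\le Cr.\tag{9}$$

For any feature map $\phi$, with matrix $\Phi\in\mathbb R^{p\times q}$, Bayes' formula gives
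$$\mathbb E[\phi(X)\mid X'=j]=B_\phi w_j,\qquad B_\phi=\Phi^\top\Pi^{1/2}\bar UM^{-1/2}.\tag{10}$$
If $v\perp\mathbf 1$, then $\bar UM^{-1/2}v$ is orthogonal to $\sqrt\pi$ and so lies in the column space of $H$. Therefore
$$\|B_\psi v\|=\|\bar UM^{-1/2}v\|\ge c\sigma_*\sqrt r\,\|v\|.\tag{11}$$

**Estimated features.** The scalar and matrix Bernstein inequalities [23] give
$$\|\hat\pi/\pi-\mathbf 1\|_\infty\le C\varepsilon_n,\qquad\|\hat F-\Pi P\|\le C\varepsilon_n/p.$$
For the matrix bound, each summand $e_Xe_{X'}^\top$ has norm $1$, and both its second-moment matrices equal $\Pi$. Hence $\|\hat A-A\|\le C\varepsilon_n$, and $\hat\sigma$ is within a factor $2$ of $\sigma_*$.

By Wedin's theorem [24], after rotating the columns of $H$ we have $\|\hat H-H\|_F\le C\sqrt r\,\varepsilon_n/\sigma_*$. For large $K$, (9) places each $\psi(i)$ in the ball of Step 1. Projection onto that ball can only reduce the error, so
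$$\sum_i\pi_i\|\phi(i)-\psi(i)\|^2\le Cr\varepsilon_n^2/\sigma_*^2.$$
By (10), $\|B_\phi-B_\psi\|\le Cr\varepsilon_n/\sigma_*$. The lower bound on $n$ now implies that (11) holds for $B_\phi$, with a smaller constant.

Every state is the destination of at least $cn/p$ transitions in batch 2. Given batch 1 and these destinations, the origins are independent, and $\|\phi\|\le C\sqrt r/\sigma_*$. For averages of $N$ independent centered vectors of norm at most $D$, Hoeffding's inequality in Hilbert space [21] bounds the probability of norm exceeding $s$ by $2e^{-Ns^2/(2D^2)}$. Thus
$$\max_j\|\hat d_j-B_\phi w_j\|\le C\sqrt r\,\varepsilon_n/\sigma_*.$$
It follows that $\hat d_j=B_\phi\tilde w_j$, with $\mathbf 1^\top\tilde w_j=1$ and $\|\tilde w_j-w_j\|\le C\varepsilon_n/\sigma^2$. After increasing $C_0$, Theorem 3 applies. Write
$$\Delta=r\varepsilon_n/\sigma^2+\delta_p.$$
We may assume that $\sqrt r\Delta$ is smaller than any fixed constant.

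**Estimating $V$.** We have $\hat f_k(j)-\tilde\xi_j(k)=\langle J(\hat\theta_k-e_k),y_j\rangle$. Since the $y_j$ are whitened, Theorem 3 and (4) give
$$\frac1p\sum_j\big(\hat f_k(j)-\xi_j(k)\big)^2\le C\Delta^2,\qquad\frac1p\sum_j\hat f_k(j)^2\le C.$$
The vector $V_k$ is the normalization of $(\pi_j\xi_j(k))_j$, whose sum $\mu_k/m_k$ lies in $[c,C]$. Combining these facts with the bound on $\hat\pi$,
$$\|\hat V_k-V_k\|_1\le\sqrt p\,\|\hat V_k-V_k\|\le C\Delta.\tag{12}$$
This proves Theorem 1.

**Estimating $U$.** Decompose $v=(\mathbf 1^\top v)m+v'$, where $v'\perp\mathbf 1$. By (4) and $Jm=0$,
$$\frac1p\sum_j\langle v,\tilde\xi_j\rangle^2=(\mathbf 1^\top v)^2+\|Jv'\|^2\ge\frac{\|v\|^2}{2K^2}.$$
Hence $\sigma_r(V)\ge c/\sqrt p$. By (12), the same bound holds for $\hat V$.

The matrix with columns $\hat\theta_k$ has norm at most $2$, and $\|\tilde\xi_j\|\le Cr$. Every row of $\hat V$ therefore has norm at most $Cr/p$. Let $\hat V^+=(\hat V^\top\hat V)^{-1}\hat V^\top$. Then $\|\hat V^+\|\le C\sqrt p$, and every column of $\hat V^+$ has norm at most $Cr$. Write
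$$\hat V^+\hat p_i-u_i=\hat V^+(V-\hat V)u_i+\hat V^+(\hat p_i-Vu_i).$$
The first term has norm at most $C\Delta$, by (12) and because $u_i$ is a probability vector. Batch 3 is independent of $\hat V$ and contains at least $cn/p$ transitions from each state. Hoeffding's inequality bounds the second term by $Cr\varepsilon_n\le C\Delta$ for all $i$.

Projection onto the simplex does not increase the Euclidean error. Thus $\|\hat u_i-u_i\|_1\le C\sqrt r\Delta$. ∎

## C Proof of Proposition 1

In this section, constants depend only on $L_0$, and also on $R$ where indicated.

**Assumption 2.** A Gamma variable of shape at most $1$ has hazard rate at least $1$, so it is a $1$-Lipschitz image of an exponential variable. A one-dimensional log-concave law has Poincaré constant at most $12$ times its variance [7], which covers the exponential and the remaining shapes. Tensorization gives case (i). Case (ii) is a Lipschitz image of a Gaussian vector. Case (iii) is strongly log-concave on a convex set [3]. The bounds on the means are immediate in each case.

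**A common argument for Assumption 3.** In each family there is a constant $p_0>0$ with
$$\mathbb P(\langle v,\zeta\rangle\le\langle v,\bar\zeta\rangle)\ge p_0\quad\text{for all }v.\tag{13}$$
In case (iii), Grünbaum's inequality gives $p_0=1/e$ [20]. In the other cases, use the bound $\mathbb P(F\le0)\ge(\mathbb EF^2)^2/(4\mathbb EF^4)$ for centered $F$. Exponential concentration bounds the fourth central moment of $\langle v,\zeta\rangle$ by $C\|v\|^4$. Its variance is at least $c\|v\|^2$. In case (i) this follows from independence. In case (ii) it follows from the Gaussian inequality $\operatorname{Var}f(g)\ge(\mathbb E\nabla f)^\top\Gamma(\mathbb E\nabla f)$.

For a positive vector $s$, let $\nu_s$ be the law of $s\odot\zeta$, and put $\nu=\nu_{\mathbf 1}$. Let $E=\{z:\langle\theta,z\rangle<0\}$. If $s\odot\bar\zeta\in E$, then $\nu_s(E)\ge p_0$ by (13). For any law $\nu'$, the data processing inequality then gives
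$$\nu'(E)\ge\exp\big(-(\mathrm{KL}(\nu_s\|\nu')+1)/p_0\big).\tag{14}$$
Below, $s$ is $e^h$ with its $k$-th coordinate multiplied by $\delta$, and $\|h\|\le R$.

**Case (i).** Let $\nu'$ be the law obtained by multiplying only $\zeta_k$ by $\delta$. Then
$$\mathrm{KL}(\nu_s\|\nu')=\sum_l\rho_l(e^{h_l}-1-h_l)\le C(R),\qquad d\nu'/d\nu\le\delta^{-\rho_k}.$$
By (14), $\nu(E)\ge c(R)\delta^{\rho_k}$.

**Case (ii).** First let $\delta=1$, and put $D=\operatorname{diag}(e^h)$. Since $D\zeta=\max(Dg,0)$, the divergence $\mathrm{KL}(\nu_s\|\nu)$ is at most that between the laws of $Dg$ and $g$. The latter equals
$$\tfrac12\|\Gamma^{-1/2}(D-I)\mathbb Eg\|^2+\tfrac12\sum_l(\lambda_l^2-1-2\log\lambda_l),$$
where the $\lambda_l$ are the singular values of $\Gamma^{-1/2}D\Gamma^{1/2}$. They are at least $e^{-R}/L_0$, and $\sum_l(\lambda_l-1)^2\le L_0^2\|D-I\|_F^2$. The divergence is therefore at most $C(R)$, and (14) applies.

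Next let $\delta=0$, and condition on a value $g_k\in[-1,0]$. The law of $\zeta_{-k}$ is then in family (ii), with a larger constant. Write $g_{-k}$ as a multiple of $g_k$ plus an independent vector. This shows that the conditional mean of $\zeta_{-k}$ is within Euclidean distance $C$ of $\bar\zeta_{-k}$. Both vectors have entries at least $c$. The case $\delta=1$ in dimension $r-1$ therefore gives $E$ conditional probability at least $c(R)$. Since $\mathbb P(-1\le g_k\le0)\ge c$, we obtain $\nu(E)\ge c(R)$.

For intermediate $\delta$, the point $s\odot\bar\zeta$ is a convex combination of the points for $\delta=0$ and $\delta=1$. If it lies in $E$, so does one of them.

**Case (iii).** We have
$$\mathrm{KL}(\nu_s\|\nu)=\mathbb E[H(s\odot\zeta)-H(\zeta)]-\sum_l\log s_l.$$
This is minimized at $s=\mathbf 1$, so $\mathbb E[\zeta_l\,\partial_lH(\zeta)]=1$ for every $l$. Taylor's formula yields
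$$\mathrm{KL}(\nu_s\|\nu)\le\sum_l(s_l-1-\log s_l)+C\|s-\mathbf 1\|^2\le\log(1/\delta)+C(R).$$
With $p_0=1/e$, inequality (14) gives $\nu(E)\ge c(R)\delta^3$.

**Bounded changes of density.** A density in $[1/L_0,L_0]$ multiplies the Poincaré constant by at most $L_0^2$. It changes every probability and every coordinate mean by a factor of at most $L_0$. By Cauchy–Schwarz and the covariance bound, it moves $\bar\zeta$ by at most $C$ in Euclidean norm. Assumption 3 is therefore preserved, with $\beta(R)$ replaced by $\beta(R+C)/L_0$. ∎
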